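\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ag}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Maj}{\mathrm{Maj}}

\title{How Near Must a Near-Potential Game Be?\\
The Tolerance of Decentralized Fictitious Play with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close a game with many agents must be to a potential game for decentralized fictitious play (DFP) to stay near equilibrium. Consider $N$ agents with $K$ actions each, and a game within maximum pairwise difference $\delta\le1$ of a potential game whose potential takes values in $[0,1]$. Under standard network assumptions, we show that the limiting regret of the empirical frequencies is at most $(20N)^{NK+2}\delta^{1/4}$. Our main result is that a factor of this type is unavoidable. Fix $\epsilon>0$, a sufficiently large $N$, any $K\ge2$, and bounds on the communication intervals and weights. Then there is an open set of games with $\delta\le N^{-NK/1000}$ in which, from a suitable common prior, the regret exceeds $1-\epsilon$ infinitely often. This happens on every connected time-varying network obeying those bounds, under every tie-breaking rule, and also for standard fictitious play. Thus for large $N$ the tolerable distance is $N^{-\Theta(NK)}$, whereas better-response dynamics tolerate a distance of order $K^{-N}$. With $66$ agents, the distance that guarantees a small constant regret is already exponentially small in $K$.
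\end{abstract}

\section{Introduction}

In a potential game, one function records the gain of every agent from every unilateral change of action \cite{MSpot}. Simple learning rules climb this function. In particular, fictitious play (FP), in which agents best respond to the empirical frequencies of past actions, converges to the set of Nash equilibria \cite{MSfp}. This makes potential games a standard design target for teams of sensors, vehicles and robots. An implemented system meets the target only approximately, since its agents work with different estimates of the environment. The designer therefore needs to know how much mismatch the learning rule can absorb.

Candogan, Ozdaglar and Parrilo \cite{COP} measured the mismatch by the maximum pairwise difference $\delta$ from a potential game. For $N$ agents with $K$ actions each, they proved that better-response dynamics end in the set of $K^N\delta$-equilibria. Their results for FP are less explicit. The empirical frequencies approach an upper level set of the potential, which may contain profiles of large regret. The frequencies stay near an equilibrium if there are finitely many equilibria and $\delta$ is below a threshold that depends on the game.

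Decentralized fictitious play (DFP) removes the need to observe all agents. Each agent estimates the empirical frequencies by averaging with its current neighbors \cite{ER}. Ayd{\i}n, Arefizadeh and Eksin \cite{AAE} proved the level set guarantee for DFP on time-varying networks, and later the guarantee for games with finitely many equilibria \cite{AAE2}. The level set in \cite{AAE} is defined through the $N\delta$-equilibria, with no reference to $K$. This suggests that a moderately small $\delta$ might be enough to keep the agents near equilibrium.

Related work does not decide this question. The bounds of Bolte, Le, Moulines and Pauwels \cite{BLMP} for biased subgradient methods have constants and exponents that depend on the objective. Balcan, Blum and Mansour \cite{BBM} showed that small payoff errors can accumulate along improvement paths. FP can take exponentially many steps in two-agent exact potential games \cite{PPSC}, and doubly exponentially many with many agents \cite{APPS}. These last three works follow paths of pure action profiles, of which there are only $K^N$.

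We show that, for large $N$, the distance that DFP tolerates is $N^{-\Theta(NK)}$ on every network (Corollary~\ref{cor:tol}). Normalize the potential to take values in $[0,1]$. In every game the limiting regret is at most $(20N)^{NK+2}\delta^{1/4}$ (Theorem~\ref{thm:upper}). In the other direction, we construct games with $\delta\le N^{-NK/1000}$ in which, from a suitable prior, the regret returns to almost $1$ infinitely often and the potential keeps crossing almost its whole range (Theorem~\ref{thm:lower}). Since the regret never exceeds $1+\delta$, this is essentially the worst possible behavior. The games form an open set and depend on the network only through two numerical bounds. For a fixed $N\ge66$, a simpler version shows that the precision needed for a small constant regret is exponential in $K$, although it is polynomial in $K$ for better-response dynamics. All results also hold for standard FP.

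The construction stores a counter with $N^{\Omega(NK)}$ states in the \emph{mixed} empirical frequencies of the agents. The potential displays the value of the counter, but it is flat to third order at every state. Incentives of size $\delta$ can therefore hold the counter in place and advance it. Each advance lowers the potential by at most $\delta$. When the counter overflows, one agent is offered the whole accumulated loss at once.

\section{Near-Potential Games}

A game $\Gamma$ has agents $\Ag=\{1,\dots,N\}$, a common action set $\A=\{1,\dots,K\}$, and utilities $u_i:\A^N\to\mathbb R$, where $N,K\ge2$. We write $\Delta\A$ for the simplex of mixed strategies. Taking expectations identifies functions on $\A^N$ with \emph{multi-affine} functions on $(\Delta\A)^N$, that is, functions that are affine in the strategy of each agent.

\begin{definition}[Near-Potential Games \cite{COP}]\label{def:near}
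A game is $\delta$-near potential, with potential $u:\A^N\to[0,1]$, if
\begin{equation}\label{eq:near}
\big|u_i(a_i',a_{-i})-u_i(a)-u(a_i',a_{-i})+u(a)\big|\le\delta
\end{equation}
for all $i\in\Ag$, $a_i'\in\A$ and $a\in\A^N$.
\end{definition}

By averaging, \eqref{eq:near} also holds for mixed strategies. We have added the requirement $0\le u\le1$ to fix the unit of payoff. Scaling all payoffs changes $\delta$ without changing best responses, so some normalization is needed.

\section{Decentralized Fictitious Play}

Agents communicate over networks $(\Ag,\mathcal E_t)$, $t\ge1$. Agent $i$ keeps an estimate $\upsilon^i_{j,t}\in\Delta\A$ of the empirical frequency of agent $j$. All estimates start from a common prior, $\upsilon^i_{j,0}=f_{j,0}$. At step $t\ge1$, agent $i$ plays and updates according to
\begin{align}
\sigma_{i,t}&\in\arg\max_{\sigma_i\in\Delta\A}u_i(\sigma_i,\upsilon^i_{-i,t-1}),\\
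\upsilon^i_{i,t}&=f_{i,t}=\frac1t\sum_{s=1}^t\sigma_{i,s},\qquad
\upsilon^i_{j,t}=\sum_{l\in\Ag}w^i_{jl,t}\,\upsilon^l_{j,t-1}\quad(j\ne i).\label{eq:update}
\end{align}
A \emph{run} is any sequence satisfying these rules, so ties may be broken arbitrarily. We use the network assumptions of \cite{AAE}, with parameters $T_B$ and $\eta$.

\begin{assumption}\label{as:conn}
The edges that occur infinitely often form a connected graph, and each of them occurs in every window of $T_B$ steps.
\end{assumption}

\begin{assumption}\label{as:weights}
For $j\ne i$, the weights $w^i_{jl,t}$ sum to one over $l$. They are at least $\eta>0$ if $l$ is $i$ or a current neighbor of $i$, and zero otherwise.
\end{assumption}

The network enters our arguments only through the next lemma. Its second part is a form of \cite[Lemma 1]{AAE}. The Appendix proves it with the uniformity that we need.

\begin{lemma}\label{lem:est}
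Under Assumptions \ref{as:conn} and \ref{as:weights}, each $\upsilon^i_{j,t}$ is a convex combination of $f_{j,0},\dots,f_{j,t}$. Moreover, $\|\upsilon^i_{j,t}-f_{j,t}\|_1\le\kappa_t$ for a sequence $\kappa_t\to0$ that depends only on $N$, $T_B$ and $\eta$.
\end{lemma}

Standard FP, where $\upsilon^i_{j,t}=f_{j,t}$, has both properties. All results below therefore cover it too.

\section{Tolerance of DFP in Near-Potential Games}

\subsection{Game theoretic preliminaries}

\begin{definition}[Regret]
The regret of agent $i$ at a mixed profile $x$ is $\max_a u_i(a,x_{-i})-u_i(x)$. The regret $R(x)$ of the profile is the maximum over the agents.
\end{definition}

Thus $x$ is an $\epsilon$-Nash equilibrium exactly when $R(x)\le\epsilon$. In a $\delta$-near potential game, $R\le1+\delta$. A strategy is a \emph{$\xi$-best response} if its payoff is within $\xi$ of the best payoff. By Lemma~\ref{lem:est}, $\sigma_{i,t+1}$ is a $2N\kappa_t\max|u_i|$-best response to $f_t$.

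On the time scale $\tau=\ln t$, the frequencies follow the best-response dynamics
\begin{equation}\label{eq:br}
\dot x_i=\sigma_i-x_i,\qquad \sigma_i(\tau)\in\arg\max_{\sigma\in\Delta\A}u_i(\sigma,x_{-i}(\tau)).
\end{equation}
A \emph{solution} is a Lipschitz path that satisfies \eqref{eq:br} almost everywhere. The following approximation is standard \cite{BHS}; a proof is in the Appendix.

\begin{lemma}\label{lem:approx}
Fix a game, a compact set $Q$ of profiles, and $H,\varepsilon>0$. There is $\xi>0$ with the following property. Suppose $t_0\ge1/\xi$, $f_{t_0}\in Q$, and every $\sigma_{i,t+1}$ is a $\xi$-best response to $f_t$ for $t_0\le t<e^Ht_0$. Then some solution with $x(0)\in Q$ satisfies $\|f_{\lfloor t_0e^\tau\rfloor}-x(\tau)\|\le\varepsilon$ for $0\le\tau\le H$.
\end{lemma}

\subsection{Convergence}

Let $\bar R(x)=\sum_i\big(\max_a u(a,x_{-i})-u(x)\big)$ be the total regret measured by the potential. We first show that $u$ takes few values where $\bar R$ is small. This is a quantitative Sard estimate in the sense of Yomdin \cite{Yom}.

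We use two facts about the zero set of a polynomial of degree at most $d$ on $\mathbb R^n$. It has at most $d(2d-1)^{n-1}$ connected components \cite{Mil}. If it is a smooth hypersurface in a ball of radius $\varrho$, then each component has geodesic diameter at most $2\varrho c_n d(4d-5)^{n-2}$, where $c_n\le\sqrt{2\pi n}$ \cite{DK}.

\begin{lemma}\label{lem:sard}
If $0<\delta\le1/(2N^2)$, then the set $\{u(x):\bar R(x)\le N\delta\}$ has Lebesgue measure at most $\frac18(20N)^{2NK+2}\sqrt\delta$.
\end{lemma}

\begin{proof}
Regard $u$ as a multilinear form on $(\mathbb R^K)^N$. Take $n=NK+1$ real variables $y_0$ and $y_{ia}$, put $x_{ia}=y_{ia}^2$, and define
\[
\varphi(y)=y_0^2+\sum_i\Big(\sum_ax_{ia}-1\Big)^2+\sum_{i,a}x_{ia}\big(u(a,x_{-i})-u(x)\big)^2.
\]
Its degree is at most $d=4N+2\le5N$. Choose a regular value $c\in(N\delta,2N\delta)$ and let $X=\{\varphi=c\}$. On $X$ we have $|\sum_{i,a}x_{ia}-N|\le\sqrt{Nc}\le1$. Hence $X$ is a smooth hypersurface in the ball of radius $\sqrt{2N}$.

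Let $x$ be a profile with $\bar R(x)\le N\delta$. The last sum in $\varphi$ is a sum of variances of $[0,1]$-valued random variables. Each variance is at most the mean squared distance to $\max_au(a,x_{-i})$, and so at most the mean distance. Thus the sum is at most $\bar R(x)<c$, and a suitable $y_0$ lifts $x$ to $X$. At this lift, $u(x)$ equals
\[
\tilde u(y)=u(x)\exp\Big(N-\sum_{i,a}x_{ia}\Big).
\]
It is therefore enough to bound the measure of $\tilde u(X)$.

We have $\partial\tilde u/\partial y_{ia}=2y_{ia}(u(a,x_{-i})-u(x))\exp(N-\sum x_{jb})$. So $\|\nabla\tilde u\|_2\le2e\sqrt c\le6\sqrt{2N\delta}$ on $X$. The set $X$ has at most $(10N)^n$ components, each of geodesic diameter at most $\sqrt{\pi Nn}\,(20N)^{n-1}$. The product of these three bounds is $0.3\sqrt{2\pi n}\,2^{-n}(20N)^{2n}\sqrt\delta$. As $n\ge5$, the claim follows.
\end{proof}

We combine this with the one-step inequality of \cite{COP,AAE}. Near-critical values play a similar role in \cite{BLMP}.

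\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:conn} and \ref{as:weights} hold and $0<\delta\le1$. Every run of DFP in a $\delta$-near potential game satisfies
\[
\limsup_{t\to\infty}R(f_t)\le(20N)^{NK+2}\,\delta^{1/4}.
\]
\end{theorem}

\begin{proof}
Since $R\le2$, we may assume $\delta\le1/(2N^2)$. By \eqref{eq:near} and Lemma~\ref{lem:est}, $\sigma_{i,t+1}$ is a $(\delta+o(1))$-best response to $f_t$ for the payoff $u$. Expanding $u$ at $f_t$ gives
\begin{equation}\label{eq:step}
u(f_{t+1})-u(f_t)\ge\frac{\bar R(f_t)-N\delta-o(1)}{t+1}.
\end{equation}
Let $u_-$ and $u_+$ be the lower and upper limits of $u(f_t)$. Each $c\in(u_-,u_+)$ satisfies $u(f_t)\ge c>u(f_{t+1})$ infinitely often. By \eqref{eq:step}, a limit point $x$ of these profiles has $u(x)=c$ and $\bar R(x)\le N\delta$. Lemma~\ref{lem:sard} now yields $8(u_+-u_-)\le(20N)^{2NK+2}\sqrt\delta$.

Suppose $\gamma=\limsup\bar R(f_t)-N\delta$ is positive. Between times $t$ and $t'>t$, each frequency moves by at most $\ln(t'/t)$ in total variation. Hence $\bar R$ changes by at most $2N^2\ln(t'/t)$. Start at times $t$ along which $\bar R(f_t)$ tends to its upper limit, and sum \eqref{eq:step} up to $te^{\gamma/(4N^2)}$. This gives $u_+-u_-\ge\gamma^2/(8N^2)$, so $\gamma\le N(20N)^{NK+1}\delta^{1/4}$. The theorem follows from $R\le\bar R+\delta$.
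\end{proof}

The rest of the section shows that the factor $N^{O(NK)}$ reflects the actual behavior of DFP.

\subsection{Counters in mixed strategies}

A state of a counter will be a list $z=(z_1,\dots,z_P)\in(\Delta\A)^P$ of mixed strategies, which we call \emph{columns}. A \emph{bank} is a group of $14P$ agents. Its profile is $x=(x^{(1)},\dots,x^{(14)})$ with $x^{(k)}\in(\Delta\A)^P$. The bank stores $z$ by staying near $\bar z=(z,\dots,z)$.

Let $\Z\subset(\Delta\A)^P$ be finite. A \emph{flat extension} of a scalar or vector function $F$ on $\Z$ is a multi-affine function $\hat F$ of the bank profile such that
\[
\hat F(x)=F(z)+O(\|x-\bar z\|^4)\quad\text{near $\bar z$, for every }z\in\Z.
\]
Since $\hat F$ is a polynomial, its first and second derivatives along the strategy space are $O(\|x-\bar z\|^3)$ and $O(\|x-\bar z\|^2)$.

\begin{definition}[Counter]
A counter with $P$ columns and step $\delta>0$ consists of a finite set $\Z\subset(\Delta\A)^P$, a map $S:\Z\to\Z$ and a function $V:\Z\to[0,1]$ such that
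\begin{itemize}
\item[(i)] $V(Sz)\ge V(z)-\delta/2$ for all $z\in\Z$;
\item[(ii)] the identity map $E$, the map $S$ and the function $V$ have flat extensions $\hat E,\hat S,\hat V$, with $0\le\hat V\le1$ at every bank profile.
\end{itemize}
\end{definition}

We obtain flatness from majority voting, as in von Neumann's reliable circuits \cite{vN}. For odd $M$, let $\Maj_M$ be the multi-affine polynomial that agrees with the majority function on $\{0,1\}^M$. A \emph{test} is a product $JJ'$ of two multi-affine functions on $(\Delta\A)^P$ such that $JJ'$ takes only the values $0$ and $1$ on $\Z$. A test has the flat extension
\begin{equation}\label{eq:flat}
\Maj_7\big(J(x^{(1)})J'(x^{(2)}),\dots,J(x^{(13)})J'(x^{(14)})\big).
\end{equation}
Indeed, each agent occurs in only one factor, and overturning a unanimous vote of seven requires four changes. So every linear combination of tests has a flat extension. If the seven arguments in \eqref{eq:flat} are bounded in absolute value by $A\ge1$, then \eqref{eq:flat} is bounded by $(3A)^7$.

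\begin{lemma}\label{lem:counter}
\emph{(a)} There is an absolute constant $c_0>0$ such that, for every $K\ge3$, there is a counter with one column and step $2^{-\lfloor(K-1)/2\rfloor}$ in which every orbit of $S$ infinitely often visits a state with $V(Sz)\ge V(z)+c_0$.

\emph{(b)} Let $0<\epsilon\le1/10$ and let $m$ be large enough in terms of $\epsilon$. For every $K\ge2$ there is a counter with $4m^2$ columns and step $2^{-m^2}(m!)^{-m(K-1)}$ in which every orbit infinitely often visits a state with $\epsilon\le V(z)\le2\epsilon$ and $V(Sz)\ge1-2\epsilon$.
\end{lemma}

\begin{proof}
Both counters use mixed-radix arithmetic. Fix radices $\rho_1,\dots,\rho_n\ge2$, and put $\omega_j=1/(\rho_1\cdots\rho_j)$. A state consists of digits $0\le d_j<\rho_j$ and a pointer $c\in\{0,1\}^n$ with exactly one nonzero entry. All digits after the pointer must be zero.

Suppose the pointer is at $j$. If $d_j<\rho_j-1$, then $S$ adds one to $d_j$ and moves the pointer to $n$. Otherwise $S$ resets $d_j$ to zero and moves the pointer to $j-1$, or to $n$ if $j=1$. We call the last case an \emph{overflow}. If $C_j$ is the indicator of the event $c_j=1$, $d_j=\rho_j-1$, then the new pointer is
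\begin{equation}\label{eq:pointer}
(C_2,\dots,C_n,\,1-C_2-\dots-C_n).
\end{equation}
The function $F=\sum_j\omega_j(d_j+c_j)$ takes values in $[0,1]$. An increment raises it by $\omega_n$, a reset with $j>1$ preserves it, and an overflow takes it from $1$ to $\omega_n$. Fewer than $n$ consecutive steps preserve $F$, so every orbit overflows infinitely often.

We now store the states in columns. Probability that is not assigned explicitly goes to action $K$.

\emph{(a)} Take $n=\lfloor(K-1)/2\rfloor$ binary digits. Give actions $2j-1$ and $2j$ the probabilities $d_j/(j+1)^2$ and $c_j/(j+1)^2$. These sum to less than one over $j$. Then $d_j$ and $c_j$ are linear functions of the column, so $1$, $d_j$, $c_j$ and $C_j=c_jd_j$ are tests. The new digit is $d_j+c_j-2C_j$. With \eqref{eq:pointer}, this shows that $E$, $S$ and $F$ have flat extensions. Moreover,
\[
|\hat F|\le A_0:=\sum_{j\ge1}2^{1-j}\big(3(j+1)^2\big)^7<\infty .
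\]
Take $V=(A_0-F)/(2A_0)$ and $c_0=1/(4A_0)$.

\emph{(b)} Take $m^2$ binary digits, followed by $m(K-1)$ blocks with radices $2,3,\dots,m$ each. Then $\omega_n$ is the claimed step. Write $d_{b,r}$ and $c_{b,r}$ for the digit of radix $r$ in block $b$ and its pointer entry. Encode the digits of block $b$ by the unique permutation $\pi_b=(\pi_{b,1},\dots,\pi_{b,m})$ of $1,\dots,m$ in which exactly $d_{b,r}$ smaller entries stand to the right of $r$. This is the inversion table encoding \cite{Knuth}. Permutations are useful here because $m$ multi-affine equations can single out all $m!$ of them, as in the equilibrium count of McKelvey and McLennan \cite{MM}.

\emph{Storage.} Each of the bits $d_j,c_j$ with $j\le m^2$ is the probability of action $1$ in a column of its own. Split the other $2m^2$ columns into $m$ groups of $2m$. Assign to each block $b$ a different pair consisting of a group and an action in $\{1,\dots,K-1\}$. Divide the $2m-1$ numbers $\pi_{b,k}$ and $c_{b,r}$ by $(m(b+1))^2$, and use them as the probabilities of that action in different columns of that group. Such a column receives total mass at most $\sum_bm/(m(b+1))^2<1$.

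\emph{Flat extensions.} All stored numbers are now linear functions of single columns. The multi-affine function
\[
I_{b,r,k}=\frac{\prod_{l\ne k}(\pi_{b,l}-r)}{\prod_{s\ne r}(s-r)},\qquad 1\le r,k\le m,
\]
in which $l$ and $s$ range over $1,\dots,m$, equals on $\Z$ the indicator of $\pi_{b,k}=r$. The function $c_{b,r}I_{b,r,k}$ is also multi-affine. On $\Z$ we have
\begin{equation}\label{eq:tests}
\pi_{b,l}=\sum_ssI_{b,s,l},\qquad
d_{b,r}=\sum_{s<r}\sum_{k<l}I_{b,r,k}I_{b,s,l},\qquad
C_{b,r}=c_{b,r}I_{b,r,1}.
\end{equation}
For the last identity, suppose the pointer is at $(b,r)$. The later digits vanish, so the entries $r+1,\dots,m$ occupy positions $r+1,\dots,m$ in order. Thus $r$ is at a position $k\le r$, and $d_{b,r}=r-k$.

In this situation, if $k>1$ then $S$ exchanges the entries in positions $k-1$ and $k$. If $k=1$, it rotates the first $r$ entries one place to the left. Let $\Pi_{r,k}$ be the corresponding permutation matrix. The new permutation is
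\[
\pi_b+\sum_{r=2}^m\sum_{k\le r}c_{b,r}I_{b,r,k}\,(\Pi_{r,k}\pi_b-\pi_b).
\]
By \eqref{eq:tests}, its entries are linear combinations of tests. The same holds for the new pointer \eqref{eq:pointer}, and for the binary digits as in (a). Hence $E$ and $S$ have flat extensions.

\emph{The range of $\hat F$.} Write $F=F_1+F_2$, where $F_1$ is the sum over the first $m^2$ digits. Consider the multi-affine function of their $2m^2$ bits that equals $\min\{1,F_1\}$ on the Boolean cube. Replace each bit by its flat extension \eqref{eq:flat}, with $J'=1$. These extensions lie in $[0,1]$ and involve disjoint sets of agents. The result is a flat extension of $F_1$ with values in $[0,1]$.

For $F_2$ use \eqref{eq:flat} and \eqref{eq:tests}. Block $b$ contributes at most $m^4$ tests. For $m\ge4$ their coefficients are at most $2^{-m^2}(m!)^{1-b}\le2^{-m^2}2^{m(1-b)}$. At every profile, $|I_{b,r,k}|\le(m(b+1))^{2m}$, so the arguments in \eqref{eq:flat} are bounded by $(m(b+1))^{4m}$. Therefore
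\[
|\hat F_2|\le3^7m^{28m+4}\,2^{-m^2}\Big(\sum_{b\ge1}(b+1)^{28}2^{1-b}\Big)^m .
\]
The right side does not depend on $K$ and tends to zero as $m\to\infty$. For large $m$ we get $-\epsilon\le\hat F\le1+\epsilon$ and $\omega_n\le\epsilon$. Then $V=(1+2\epsilon-F)/(1+3\epsilon)$ defines a counter, and it satisfies the stated inequalities at an overflow.
\end{proof}

\subsection{A game that runs a counter}\label{sec:machine}

Fix a counter with step $\delta$ and an odd number $M$. We define a game with $56P+2M+4$ agents, which we call the \emph{machine}. It has two banks, used as in a master--slave register: the potential reads one bank while the other is rewritten.

Some agents are \emph{binary}. For such an agent the actions $2,\dots,K$ are payoff-equivalent copies of an action called $0$, and we describe its strategy by the probability of action $1$. The agents are as follows.
\begin{itemize}
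\item Banks $0$ and $1$ have profiles $x^0$ and $x^1$. Each bank agent is paired with its own \emph{checker}, who has $K$ actions.
\item A binary \emph{selector} plays $\alpha\in\{0,1\}$ with probability $h_\alpha$.
\item \emph{Gate} $\alpha\in\{0,1\}$ consists of $M$ binary agents with strategies $g_{\alpha,1},\dots,g_{\alpha,M}$. We put $g_\alpha=\Maj_M(g_{\alpha,1},\dots,g_{\alpha,M})$.
\item The \emph{clock} consists of three binary agents. We relabel their actions as $\pm1$, write $s_1,s_2,s_3\in[-1,1]$ for their mean actions, and extend the index to all integers by $s_{k+3}=-s_k$.
\end{itemize}

\emph{Clock state $k$}, with $k$ taken modulo $6$, is the pure profile $s_{k-2}=s_{k-1}=s_k=1$. Each state gives orders to the other agents:
\begin{center}
\begin{tabular}{l|cccccc}
clock state&0&1&2&3&4&5\\\hline
action of the selector&0&0&1&1&1&0\\
action of gate $0$&1&1&1&0&0&1\\
action of gate $1$&0&0&1&1&1&1\\
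bank to be rewritten&--&1&--&--&0&--
\end{tabular}
\end{center}
The two remaining pure clock profiles give the same orders as state $0$. Let $q_\alpha$ be the probability that the clock orders bank $\alpha$ to be rewritten. The potential and the target of bank $\alpha$ are
\begin{equation}\label{eq:Phi}
\Phi=h_0g_0\hat V(x^0)+h_1g_1\hat V(x^1),\qquad
Y^\alpha=q_\alpha\hat S(x^{1-\alpha})+(1-q_\alpha)\hat E(x^\alpha).
\end{equation}
Every agent receives $\Phi$ plus a bonus.
\begin{itemize}
\item The selector and each gate agent get $\delta$ if they play the ordered action.
\item Consider an agent of bank $\alpha$ in column $p$ with strategy $x_i$, whose checker has strategy $y_i$. The agent gets $-\delta\,x_i\cdot y_i$, and the checker gets $\lambda\,y_i\cdot(x_i-Y^\alpha_p)$.
\item Clock agent $k$ gets $\lambda s_k\gamma_k$, where $\gamma_k=s_{k-1}+(1-\theta)s_{k+1}$.
\end{itemize}
Here $\theta\in(0,1)$ is a small parameter. We fix $\lambda>0$ so that the bonuses containing it are at most $\delta/2$ in absolute value. Its size does not affect best responses, because $\Phi$ does not depend on the checkers or the clock. All payoffs are multi-affine and $0\le\Phi\le1$, so the machine is $\delta$-near potential.

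In this subsection, $O(\cdot)$ and $o(1)$ refer to $\theta\to0$. They may depend on the counter, $\delta$ and $M$, and are uniform over all solutions of \eqref{eq:br}. Under \eqref{eq:br}, the probability of an action that is not being played decays like $e^{-\tau}$, and no probability decays faster.

The clock is a variant of Jordan's matching pennies game \cite{Jor}, slowed down as in \cite[Example 1.2]{COP}. Put $\ell_k=1-s_k$. We say that the clock is \emph{at $k$} if $\ell_k\le4\theta$ and $\ell_{k-1},\ell_{k-2}\le\theta/2$. Given a solution with the clock at $k-1$ at time $0$, \emph{phase $k$} lasts until $\ell_k$ first equals $3\theta$.

\begin{lemma}\label{lem:clock}
For small $\theta$, the following hold in phase $k$.
\begin{itemize}
\item[(i)] Both $\ell_{k-1}$ and $\ell_{k-2}$ decay like $e^{-\tau}$. Hence the probabilities of all clock profiles other than states $k-1$ and $k$ are $O(\theta)$, and so are their derivatives.
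\item[(ii)] There is $\tau_0\in[0,\ln4]$ such that $\ell_k\ge2-\theta/2$ until $\tau_0$, and $\dot\ell_k=-\ell_k$ afterwards.
\item[(iii)] The phase has length $\ln(1/\theta)+O(1)$. At its end, $\ell_{k-1},\ell_{k-2}\le\theta/4$, so the clock is at $k$.
\end{itemize}
\end{lemma}

\begin{proof}
For every index $j$, $\gamma_j>0$ forces $\dot\ell_j=-\ell_j$, and $\gamma_j<0$ forces $\dot\ell_j=2-\ell_j$. From $s_{j+3}=-s_j$ we obtain
\[
\gamma_j=\theta-\ell_{j-1}+(1-\theta)\ell_{j-2},\qquad \gamma_{k-2}\ge\ell_k-\ell_{k-1}-\theta .
\]
Initially $\ell_k=2-\ell_{k-3}\ge2-\theta/2$, so $\ell_k(\tau)\ge e^{-\tau}$.

Suppose the decay in (i) holds up to a time $\tau\ge0$ in the phase. At that time $\gamma_{k-1}\ge\theta/2$. Also $\ell_{k-1}\le4\theta e^{-\tau}\le4\theta\ell_k$, so $\gamma_{k-2}\ge3\theta(1-4\theta)-\theta>0$. By continuity the decay continues past $\tau$, which proves (i).

It follows that $\gamma_k=\theta-ce^{-\tau}$ for a constant $c\le4\theta$. This proves (ii) and the estimate of the length. At the end $e^{-\tau}\le3\theta$, so $\ell_{k-1},\ell_{k-2}\le12\theta^2\le\theta/4$.
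\end{proof}

Up to scaling, a bank agent and its checker play a perturbed zero-sum game. For $\zeta,x,y\in\Delta\A$, define the duality gap
\[
D_\zeta(x,y)=\max_a(x_a-\zeta_a)+\big(\zeta\cdot y-\min_ay_a\big).
\]
Both terms lie in $[0,1]$, and $\|x-\zeta\|_1\le2KD_\zeta$. The next lemma is a perturbed form of the Lyapunov computation of Hofbauer and Sorin \cite{HS}. It is proved in the Appendix.

\begin{lemma}\label{lem:track}
Suppose $\dot x=\sigma-x$ and $\dot y=\sigma'-y$, where $\sigma$ is supported on the maximizers of $-y_a+\phi_a(\tau)$ and $\sigma'$ on the maximizers of $x_a-\zeta_a+\psi_a(\tau)$. Suppose $\phi_a,\psi_a$ are Lipschitz, and that they and their derivatives are bounded in absolute value by $\mu$. Then $D_\zeta(\tau)\le e^{-\tau}D_\zeta(0)+6\mu$.
\end{lemma}

For an agent $i$ of bank $\alpha$ in column $p$, and any $z\in\Z$, the lemma applies with
\begin{equation}\label{eq:pert}
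\zeta=z_p,\qquad
\phi_a=\delta^{-1}h_\alpha g_\alpha\big(\hat V(a,x^\alpha_{-i})-\hat V(x^\alpha)\big),\qquad
\psi=z_p-Y^\alpha_p .
\end{equation}
Let $D^\alpha_z$ be the largest of the gaps $D_{z_p}(x_i,y_i)$ in bank $\alpha$.

Put $\beta=\theta^{1/3}$. Let $Q(\alpha,z)$ be the set of profiles where the clock is at $3\alpha$ and
\[
D^\alpha_z\le\beta,\qquad h_{1-\alpha}\le\beta,\qquad g_{1-\alpha,j}\le\beta,\qquad1-g_{\alpha,j}\le\beta\quad(1\le j\le M).
\]
On this set $\Phi=V(z)+o(1)$. Define $Q'(\alpha,z)$ in the same way, with the bounds $4\theta$, $\theta/2$, $\beta$ replaced by $3\theta$, $\theta/4$, $\beta/2$. Both sets are compact, and every profile close enough to $Q'(\alpha,z)$ lies in $Q(\alpha,z)$.

\begin{lemma}\label{lem:round}
For small $\theta$, every solution of the machine that starts in $Q(\alpha,z)$ reaches $Q'(1-\alpha,Sz)$ at a time $3\ln(1/\theta)+O(1)$. Moreover, let
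\[
G(s)=\Maj_M(s,\dots,s)\,V(Sz)-V(z)+\delta s,
\]
and fix $0\le s'<s''<1$ with $s'=0$ or $G(s')<0$. Then at some time on the way, the regret of the selector is at least
\begin{equation}\label{eq:regret}
\frac{1-s''}{1-s'}\,G(s'')-o(1).
\end{equation}
\end{lemma}

\begin{proof}
We take $\alpha=0$ and follow phases $1,2,3$. The case $\alpha=1$ is identical, with phases $4,5,6$. Put $z'=Sz$.

Call a function of time \emph{of order $\mu$} if both it and its derivative are $O(\mu)$. All strategies move at bounded speed. Suppose $D^\alpha_{z^*}\le2\beta$ for some bank $\alpha$ and state $z^*$. By flatness, $\hat E(x^\alpha)-z^*$ and $\hat S(x^\alpha)-Sz^*$ are then of order $\beta^3$. The difference $\hat V(a,x^\alpha_{-i})-\hat V(x^\alpha)$ is a directional derivative of $\hat V$, by multi-affinity. So the functions $\phi_a$ of that bank are of order $\beta^2$.

The \emph{gain} of a binary agent is its payoff from action $1$ minus its payoff from action $0$. Suppose it is ordered to play $1$ with probability $q$. If it is the selector, its gain is
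\begin{equation}\label{eq:gain}
g_1\hat V(x^1)-g_0\hat V(x^0)+\delta(2q-1).
\end{equation}
If it belongs to gate $\alpha$, its gain is $\delta(2q-1)$ plus a number in $[0,h_\alpha]$. Note also that $g_\alpha\le\sum_jg_{\alpha,j}$.

\emph{Bank $0$ keeps its state.} In all three phases, $q_0$ is of order $\theta=\beta^3$ by Lemma~\ref{lem:clock}. As long as $D^0_z\le2\beta$, the perturbations \eqref{eq:pert} for bank $0$ and state $z$ are of order $\beta^2$. Lemma~\ref{lem:track} then gives $D^0_z\le\beta+O(\beta^2)<2\beta$. By continuity this bound holds throughout.

\emph{Phase 1: bank $1$ is rewritten.} States $0$ and $1$ give the same orders to the selector and the gates. The agents of gate $0$ have gain at least $\delta-o(1)$. While $h_1$ and all $g_{1,j}$ are at most $2\beta$, the selector and the agents of gate $1$ have gain at most $-\delta+o(1)$. So all these agents obey, and $h_1$, $g_{1,j}$ and $1-g_{0,j}$ decay like $e^{-\tau}$. In particular, $h_1g_1$ is of order $\beta^2$, and so are the functions $\phi_a$ of bank $1$, wherever that bank is.

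In the second half of the phase, $1-q_1$ is of order $\sqrt\theta=\beta^{3/2}$ by Lemma~\ref{lem:clock}. Hence $z'-Y^1$ is of order $\beta^{3/2}$ as well. Apply Lemma~\ref{lem:track} on this half, starting from the trivial bound $D^1_{z'}\le2$. At the end of the phase, $D^1_{z'}=O(\beta^{3/2})$.

\emph{Bank $1$ keeps its new state.} In phases $2$ and $3$, as long as $D^1_{z'}\le2\beta$, both $\hat S(x^0)-z'$ and $\hat E(x^1)-z'$ are of order $\beta^3$. So $z'-Y^1$ is of order $\beta^3$, however $q_1$ moves. Lemma~\ref{lem:track} and continuity give $D^1_{z'}=O(\beta^{3/2})$ throughout. In these two phases, therefore,
\[
\hat V(x^0)=V(z)+o(1),\qquad\hat V(x^1)=V(z')+o(1).
\]

\emph{Phase 2: the selector changes banks.} Gate $0$ continues to play $1$. For the selector and gate $1$ we have $2q-1=s_2+O(\theta)$. By Lemma~\ref{lem:clock}, $s_2$ vanishes at a unique time $\tau_1$, at most $\ln8$ after the phase begins. It is at most $-\sqrt\beta$ before $\tau_1-\sqrt\beta$, and it equals $1-e^{\tau_1-\tau}$ after $\tau_1$.

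Before $\tau_1-\sqrt\beta$, as long as $h_1$ and all $g_{1,j}$ are at most $2\beta$, the gains of the selector and of gate $1$ are at most $O(\beta)-\delta\sqrt\beta<0$. These agents thus keep playing $0$ until that time. After $\tau_1+\sqrt\beta$, the agents of gate $1$ have positive gain. Consequently $h_0(\tau_1)=1-o(1)$, and $g_{1,j}=s_2+o(1)$ for $\tau\ge\tau_1$. By \eqref{eq:gain}, the gain of the selector is $G(s_2)+o(1)$ for $\tau\ge\tau_1$.

The function $G$ is continuous and increasing, and $G(1)\ge\delta/2$. So the selector plays $1$ from a time $\tau_1+O(1)$ on. At the end of the phase, $h_0$ and all $1-g_{1,j}$ are $O(\theta)$.

To prove \eqref{eq:regret}, observe that $h_0=1-o(1)$ when $s_2=s'$. This was shown above for $s'=0$. If $G(s')<0$, it holds because the selector plays $0$ from $\tau_1$ until then. Since $h_0$ decays no faster than $1-s_2$, we have $h_0\ge(1-s'')/(1-s')-o(1)$ when $s_2=s''$. The regret of the selector is nonnegative and at least $h_0$ times its gain. This gives \eqref{eq:regret}.

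\emph{Phase 3: gate $0$ closes.} Gate $1$ continues to play $1$. So does the selector, whose gain is at least $V(z')-V(z)+\delta-o(1)>0$. The agents of gate $0$ have gain at most $h_0-\delta s_3+O(\theta)$, which is negative after a bounded time. At the end of the phase, $h_0$, $g_{0,j}$ and $1-g_{1,j}$ are $O(\theta)$, and $D^1_{z'}=O(\beta^{3/2})$. With Lemma~\ref{lem:clock}(iii), the profile lies in $Q'(1,z')$.
\end{proof}

The derivatives of $\hat E$, $\hat S$ and $\hat V$ may be very large. They affect how small $\theta$ must be, and hence how slowly the machine runs. They do not affect its distance $\delta$ from a potential game.

\subsection{Non-convergence}

It remains to bring DFP into one of the sets $Q(\alpha,z)$. The first steps of DFP are large and its first estimates may be poor. We add four agents who keep the machine switched off until these effects have faded.

\begin{lemma}\label{lem:start}
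Fix a machine with $\theta$ small enough for Lemma~\ref{lem:round}, a state $z^0\in\Z$, and $\varepsilon>0$. Fix also $N\ge56P+2M+8$, $T_B$ and $\eta$. There are a pure prior and a nonempty open set of $N$-agent games, all $3\delta$-near potential with the same potential $u$, such that every run from this prior under Assumptions \ref{as:conn} and \ref{as:weights} has the following properties.
\begin{itemize}
\item[(i)] The frequencies of the machine agents visit $Q(0,z^0),Q(1,Sz^0),Q(0,S^2z^0),\dots$ in turn, at times tending to infinity. Each passage is within $\varepsilon$ of one described in Lemma~\ref{lem:round}, in the sense of Lemma~\ref{lem:approx}.
\item[(ii)] For large $t$, $u(f_t)$ is within $\varepsilon$ of $\Phi(f_t)$, and the regret of the selector at $f_t$ is within $\varepsilon$ of its regret in the machine.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u_i^1$ for the utilities of the machine. Define a \emph{loading game} on the same agents, with utilities $u_i^0$. A bank agent in column $p$ gets $-x_i\cdot y_i$, and its checker gets $y_i\cdot(x_i-z^0_p)$. Each binary agent gets $1$ for playing the action that clock state $0$ assigns to it. By Lemma~\ref{lem:track} with $\mu=0$, there is $H$ such that every solution of the loading game lies in $Q'(0,z^0)$ at time $H$.

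Choose $\xi$ by Lemma~\ref{lem:approx}, for two purposes at once. For the loading game, use the whole strategy space and the horizon $H$. For the machine, use the finitely many sets $Q(\alpha,z)$ and a horizon covering Lemma~\ref{lem:round}. Take the accuracy smaller than $\varepsilon$, and smaller than half the distance from any $Q'(\alpha,z)$ to the complement of $Q(\alpha,z)$.

Add four binary agents: two \emph{starters} with strategies $o_1,o_2$, a \emph{timer} with strategy $\chi$, and a \emph{trigger} with strategy $\chi'$. Let $u=o_1o_2\Phi$, and define the utilities
\[
\begin{array}{ll}
\text{machine agent }i:&o_1o_2u_i^1+\nu^3u_i^0,\\[2pt]
\text{starter }j:&u+\delta o_1o_2+\nu^3o_j(1/T-\chi),\\[2pt]
\text{timer}:&u+\delta\chi(\chi'-1/2),\\[2pt]
\text{trigger}:&u-\delta\chi'.
\end{array}
\]
Any further agents receive $u$ and influence no payoff. We choose $\nu\le\min\{\delta,1\}/8$ small, then $T$ large, and then $\xi_0>0$ small. The payoffs are bounded independently of these choices, and the game is $2\delta$-near potential. Our open set consists of the games whose payoffs differ from these by less than $\xi_0$. The prior is any pure profile with $o_1=o_2=0$ and $\chi=\chi'=1$.

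The gains below are computed in the unperturbed game, from the estimates of the agents. Each strict preference that we use has a margin independent of $\xi_0$, so it also holds in the perturbed game.

\emph{Waiting.} The trigger always plays $0$. The timer plays $1$ at the first step, and $0$ once $\kappa_t<1/4$. Hence $\chi_t\ge1/t$ and $\chi_t\to0$. By the first part of Lemma~\ref{lem:est}, every estimate of $\chi$ at time $t\ge1$ is at least $1/t$. By the same part, all estimates of $o_1$ and $o_2$ are zero as long as neither starter has used action $1$. By induction, the starters have gain at most $-\nu^3/T$ for $t\le T/2$. For large $t$ their gain is at least $\nu^3/(2T)$. Thus $o_{1,t},o_{2,t}\to1$, and
\[
t_1=\min\{t:\max(o_{1,t},o_{2,t})\ge\nu^2\}
\]
satisfies $T/2<t_1<\infty$.

\emph{Loading.} For $t<t_1$ we have $o_{1,t}o_{2,t}\le\nu^4$. The payoff of a machine agent against $f_t$ is then $\nu^3(u_i^0+O(\nu))$. By our choice of constants and Lemma~\ref{lem:est}, these agents play $\xi$-best responses of the loading game for $\lfloor e^{-H}t_1\rfloor\le t<t_1$. By Lemma~\ref{lem:approx}, their profile at time $t_1$ lies in $Q(0,z^0)$, with a margin independent of $\nu$.

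\emph{Switching on.} Take $T$ so large that $\kappa_t\le\nu^2/4$ for $t\ge T/2$. From then on, if one starter has frequency at least $\nu^2/2$, the other has gain at least $\delta\nu^2/4-\nu^3\ge\nu^3$. Say $o_{1,t_1}\ge\nu^2$. Then $o_{1,t}\ge\nu^2/2$ for $t_1\le t\le2t_1$, so starter $2$ plays $1$ in this period. Its frequency is at least $\nu^2/2$ at time $\lceil(1+\nu^2)t_1\rceil$. From then on, both starters play $1$ forever.

Both frequencies are therefore at least $\nu$ from time $t_2=\lceil(1+3\nu)t_1\rceil$ on. Since $\|f_{t_2}-f_{t_1}\|=O(\nu)$, the machine profile at time $t_2$ is still in $Q(0,z^0)$.

\emph{Running.} For $t\ge t_2$, the payoff of a machine agent against $f_t$ is $o_{1,t}o_{2,t}(u_i^1+O(\nu))$, and $o_{1,t}o_{2,t}\ge\nu^2$. So these agents play $\xi$-best responses of the machine forever. Lemmas \ref{lem:approx} and \ref{lem:round} give (i) by induction. Property (ii) holds because $o_{1,t}o_{2,t}\to1$ and $\nu,\xi_0$ are small.
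\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
\emph{(a)} For every $\epsilon\in(0,1)$ there is $N_0$ such that the following holds for all $N\ge N_0$, $K\ge2$, $T_B$ and $\eta$. There are a pure prior and a nonempty open set of games, all $N^{-NK/1000}$-near potential with the same potential $u$, in which every run of DFP from this prior satisfies
\[
\limsup_{t\to\infty}R(f_t)>1-\epsilon,\qquad
\liminf_{t\to\infty}u(f_t)<\epsilon,\qquad
\limsup_{t\to\infty}u(f_t)>1-\epsilon .
\]
This holds on every network satisfying Assumptions \ref{as:conn} and \ref{as:weights} with parameters $T_B$ and $\eta$, and also for standard FP.

\emph{(b)} There is an absolute constant $\epsilon_0>0$ such that, for all $N\ge66$, $K\ge3$, $T_B$ and $\eta$, there are a pure prior and a nonempty open set of $6\cdot2^{-K/2}$-near potential games in which every such run satisfies $\limsup_tR(f_t)\ge\epsilon_0$.
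\end{theorem}

\begin{proof}
(a) Put $\epsilon_1=\epsilon/10$ and fix an odd $M\ge\epsilon_1^{-3}$. Use the counter of Lemma~\ref{lem:counter}(b) with $\epsilon_1$ and $m=\lfloor\sqrt N/15\rfloor$. It needs $224m^2+2M+8$ agents, which is at most $N$ when $N$ is large. Its step satisfies
\[
\ln\frac1\delta\ge\frac K2\,m^2\ln\frac me=(1-o(1))\frac{NK\ln N}{900}\qquad(N\to\infty),
\]
uniformly in $K$. For large $N$, therefore, $3\delta\le N^{-NK/1000}$ and $\delta\le\epsilon_1/2$.

Take $s'=1/2-\epsilon_1$ and $s''=1/2+\epsilon_1$. By Chebyshev's inequality,
\[
\Maj_M(s',\dots,s')\le\epsilon_1/4,\qquad\Maj_M(s'',\dots,s'')\ge1-\epsilon_1/4.
\]
At a state with $\epsilon_1\le V(z)\le2\epsilon_1$ and $V(Sz)\ge1-2\epsilon_1$, this gives $G(s')<0$ and $G(s'')\ge1-5\epsilon_1$. Also $(1-s'')/(1-s')\ge1-4\epsilon_1$. So the regret \eqref{eq:regret} is at least $1-9\epsilon_1-o(1)$ as $\theta\to0$. During the same passage, $\Phi$ goes from at most $2\epsilon_1+o(1)$ to at least $1-2\epsilon_1-o(1)$. Such states occur infinitely often on every orbit. Fix a small $\theta$ and apply Lemma~\ref{lem:start} with a small $\varepsilon$.

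(b) Use the counter of Lemma~\ref{lem:counter}(a) with $M=1$. It needs $66$ agents, and $3\delta\le6\cdot2^{-K/2}$. Take $s'=0$ and $s''=1-c_0/2$. If $V(Sz)\ge V(z)+c_0$, then $G(s'')\ge c_0/2$, so \eqref{eq:regret} is at least $c_0^2/4-o(1)$. Lemma~\ref{lem:start} gives the claim with $\epsilon_0=c_0^2/5$.
\end{proof}

For a given network on $N$ agents and a given $K$, define the \emph{tolerance} $\delta^*(\epsilon)$ as the supremum of the $\delta\in[0,1]$ such that every run in every $\delta$-near potential game has $\limsup_tR(f_t)\le\epsilon$. The two theorems determine its logarithm up to an absolute factor.

\begin{corollary}\label{cor:tol}
There is an absolute constant $N_1$ such that, for all $N\ge N_1$, $K\ge2$ and $0<\epsilon\le1/2$, and every network satisfying Assumptions \ref{as:conn} and \ref{as:weights},
\[
\epsilon^4N^{-5NK}\le\delta^*(\epsilon)\le2\epsilon N^{-NK/1000}.
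\]
Hence $\log(1/\delta^*(\epsilon))=\Theta\big(NK\log N+\log(1/\epsilon)\big)$. The same holds for standard FP.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:upper}, since $(20N)^{4NK+8}\le N^{5NK}$ for large $N$. For the upper bound, take a game from Theorem~\ref{thm:lower}(a) with limiting regret above $1/2$. Multiply its utilities and its potential by $2\epsilon$. The runs do not change, the limiting regret exceeds $\epsilon$, and the potential still lies in $[0,1]$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} is consistent with the level set guarantee of \cite{COP,AAE}. It shows that this guarantee can coexist with nearly maximal regret at a very small $\delta$. Almost all games have finitely many equilibria \cite{Har}, so our open sets contain such games. In these same games, better-response dynamics reach regret at most $K^NN^{-NK/1000}$ by \cite{COP}, which tends to zero as $N\to\infty$.
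\end{remark}

\section{Conclusion}

For many agents, the distance from a potential game that DFP tolerates in the worst case is $N^{-\Theta(NK)}$. The order of the exponent is the same on every admissible network and under full observation. In this sense, a guarantee that covers all games requires incentives to match a potential to $\Theta(NK\log N)$ bits, whereas $O(N\log K)$ bits suffice for better-response dynamics.

The negative results concern a designated prior and an infinite horizon. We have not optimized the constants: $N_0$ and $N_1$ are large, and $\epsilon_0$ is small. Our construction does not cover fewer than $66$ agents.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The first claim follows from \eqref{eq:update} by induction. For the second, fix $j$ and put $L=NT_B$. Unrolling \eqref{eq:update} from time $t\ge1$ writes each later estimate as a convex combination of the estimates $\upsilon^l_{j,t}$ with $l\ne j$ and of the frequencies $f_{j,s}$ with $s\ge t$.

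Consider the set of agents whose estimate puts positive weight on these frequencies. It contains $j$. It never shrinks, because agents put weight on their own estimates. Until it contains everyone, it grows in every window of $T_B$ steps, by Assumption~\ref{as:conn}. So at time $t+L$ it contains every agent, and the weight is at least $\eta^L$.

Let $\mathrm{err}_t=\max_i\|\upsilon^i_{j,t}-f_{j,t}\|_1$. The frequencies in the window differ by at most $2L/t$, so
\[
\mathrm{err}_{t+L}\le(1-\eta^L)\,\mathrm{err}_t+2L/t .
\]
Together with $\mathrm{err}_t\le2$, this gives the required sequence $\kappa_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Suppose the claim fails along a sequence $\xi\to0$. For real $t$, set $f_t=t^{-1}\int_0^t\sigma_{\lceil s\rceil}\,ds$. Then $y(\tau)=f_{t_0e^\tau}$ satisfies $\dot y=b-y$, where $b(\tau)=\sigma_{\lceil t_0e^\tau\rceil}$. It differs from $f_{\lfloor t_0e^\tau\rfloor}$ by $O(1/t_0)$.

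Along a subsequence, $y$ converges uniformly on $[0,H]$ to a path $x$ with $x(0)\in Q$, and $b$ converges weakly to a profile-valued function $\sigma$ with $\dot x=\sigma-x$. For every action $a$ we have $u_i(b_i,y_{-i})\ge u_i(a,y_{-i})-o(1)$. The left side is linear in $b_i$, so the inequality passes to the limit almost everywhere. Thus $x$ is a solution, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let
\[
W=\max_a(x_a-\zeta_a+\psi_a)+\max_a(-y_a+\phi_a)+\zeta\cdot y,
\]
so that $|W-D_\zeta|\le2\mu$. At almost every time, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of each function attaining it. Therefore
\begin{align*}
\dot W&=\sigma'\cdot(\sigma-x+\dot\psi)+\sigma\cdot(y-\sigma'+\dot\phi)+\zeta\cdot(\sigma'-y)\\
&=-W+\sigma'\cdot(\psi+\dot\psi)+\sigma\cdot(\phi+\dot\phi)\le-W+4\mu .
\end{align*}
Hence $W(\tau)\le e^{-\tau}W(0)+4\mu(1-e^{-\tau})$, and the claim follows.
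\end{proof}

\end{document}
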